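# Coordinate-Free Assumptions for Binary Domain Adaptation: Impossibility Theorems and a Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

An assumption relating source and target distributions is *coordinate-free* if no smooth invertible change of features affects its truth. Covariate shift, label shift, bounds on density ratios, and latent-variable models with an unknown smooth mixing map are of this kind. We determine which coordinate-free assumptions suffice for agnostic PAC-style domain adaptation from labeled source samples and an unlabeled target sample. The setting is binary classification on $\mathbb R^d$, $d\ge2$, with atomless marginals and with sample sizes that are uniform over the admitted tasks.

Such an assumption can suffice for halfspaces only if each task it admits is trivial or linear. Trivial means that a constant classifier is Bayes optimal on the target. Linear means that the difference of the two target class measures is a linear combination of the observable measures. Every other task defeats even a learner that knows it exactly up to a change of coordinates.

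We also give a necessary and sufficient criterion. Whenever a coordinate-free assumption suffices for halfspaces, it suffices for every VC class, with sample size linear in the VC dimension. The learner need only output a constant or re-weight the data with one signed weight per class and source, and one for the target sample.

## 1 Introduction

In domain adaptation (DA), a learner sees labeled data from a source distribution and unlabeled data from a target distribution, and is judged on the target. Success requires an assumption that links the two. Ben-David, Lu, Luu and Pál (2010) formalized what it means for an assumption to suffice, and examined three candidates:

- (i) a small distance $d_{H\Delta H}$ between the marginals;
- (ii) a small joint error $\lambda_H$;
- (iii) covariate shift.

They showed that (iii) can replace neither (i) nor (ii), and that re-weighting can turn success into failure. They left two general questions open.

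- Among the assumptions a domain expert might supply, which ones suffice?
- When an assumption suffices, what kind of algorithm exploits it?

Conditions (i) and (ii) refer to the learner's hypothesis class. An expert's knowledge often refers neither to that class nor to the encoding of the data. Statements such as "the labeling mechanism is unchanged" or "only the style of the images differs" remain true if the features are replaced by any smooth invertible function of them. We call such assumptions coordinate-free. The classical assumption, that source and target are identical, is one of them, and it suffices for every VC class.

This paper answers both questions for all coordinate-free assumptions at once, for binary labels and atomless marginals in dimension at least two.

### 1.1 Related work

Ben-David et al. (2006) bounded the target error in terms of (i) and (ii). Ben-David and Urner (2012) strengthened the negative results of Ben-David et al. (2010). They showed that on a finite domain $X$, covariate shift with a bounded weight ratio can require order $\sqrt{|X|}$ examples. Robins and Ritov (1997) found a related obstruction for missing data. Later negative results concern invariant representations (Johansson et al., 2019; Zhao et al., 2019), minimax rates under transfer exponents (Hanneke and Kpotufe, 2019), and Bayesian task classes (Dong et al., 2025). The worst-case results among these construct hard instances for chosen assumptions. We decide, for every task, whether a change of coordinates makes it hard.

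Many successful models are linear in the class distributions. Examples are label shift (Lipton et al., 2018), positive and unlabeled data (Elkan and Noto, 2008), label noise (Natarajan et al., 2013), and mixtures of sources (Mansour et al., 2009a; Zhang et al., 2015). Our results give a converse to this line of work.

Tasche (2022), refining an observation of Johansson et al. (2019), showed that coarsening the features preserves label shift but generally destroys covariate shift. Kong et al. (2022) proved identifiability in a model with an unknown smooth invertible mixing map. We show that when the mixing map is unrestricted, a uniform finite-sample guarantee must also survive coarsening.

Our proofs borrow several ideas. Hiding structure at a scale where sample points do not collide is the method of Ben-David and Urner (2012). Our blurs are garblings in the sense of Blackwell (1953). Approximating non-invertible maps by diffeomorphisms goes back at least to Brenier and Gangbo (2003). The criterion in Definition 6 is a modulus of continuity in the spirit of Donoho and Liu (1991).

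### 1.2 Our Results

All results are for the setting just described, with any finite number of sources unless stated otherwise.

**Linearity is necessary (Theorem 1).** Let $\beta$ be the gap in target error between the better constant classifier and the Bayes classifier. Let $\Delta$ be the total variation norm distance from the difference of the target class measures to the span of the observable measures. Suppose that a task is known exactly up to coordinates. For halfspaces, the worst-case expected excess error is at least $\beta\Delta/4$ at every sample size, and $\min(\beta,\Delta)$ is asymptotically attainable. With one source, linearity forces the four class-conditional distributions to lie in a common plane.

**Replacing (i) or (ii) (Theorem 2).** For one source, we determine for which tasks knowledge up to coordinates can replace (ii), and for which it can replace (i). Apart from degenerate cases, the first requires linearity. The second requires that one target class be absolutely continuous with respect to the source.

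**Moderate distortion is enough (Theorem 3).** Take a nontrivial nonlinear task on a torus and append $D+1$ irrelevant features. Changes of coordinates with Lipschitz constants $O(D^3)$ already force $2^{\Omega(D)}$ examples, for a class of four hypotheses.

**A characterization and a universal rule (Theorem 4).** A coordinate-free assumption suffices for halfspaces if and only if the target majority label of an event is determined, in a uniformly continuous way, by the observable probabilities of that event and the source class priors. In that case, constants and class re-weighting learn every VC class. The theorem also allows side conditions that can be checked from data, as label shift requires.

Sections 2 and 3 set up the model, and Section 4 gives examples. Section 5 proves the impossibility results, and Section 6 proves the characterization.

## 2 Preliminary Definitions and Notation

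Let $X=\mathbb R^d$ with $d\ge2$. A *task* $\tau=(Q^1,\dots,Q^k,P)$ consists of $k\ge1$ source distributions and a target distribution on $X\times\{0,1\}$, all with atomless marginals on $X$. We write $P_X$ for the marginal of $P$, and $P_y$ for the *class measure* $E\mapsto P(E\times\{y\})$. The same notation applies to the sources. When $k=1$ we write $Q$ for $Q^1$.

All sets and functions are Borel, and we identify sets with their indicators. A *soft event* is a function $f:X\to[0,1]$. For a measure $\mu$ we write $\mu(f)=\int f\,d\mu$.

A *VC class* is a class $H$ of classifiers with finite VC dimension, subject to the usual measurability conditions. Let $\mathrm{Err}^P(h)=\Pr_P[h(x)\ne y]$ and $\mathrm{Err}^P(H)=\inf_{h\in H}\mathrm{Err}^P(h)$. The *excess error* of $h$ is $\mathrm{Err}^P(h)-\mathrm{Err}^P(H)$.

We say that $H$ *shatters $J$ cubes* if there are $J$ disjoint closed cubes such that every labeling of the cubes is realized by a member of $H$. Halfspaces, among which we count the constants, shatter $d+1$ cubes.

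**Definition 1** (Learner). A *learner* $A$ receives $N$ labeled examples from each source and $N$ unlabeled examples from $P_X$, all independent. It may be randomized and may output any classifier. Its expected excess error on $\tau$ is denoted by $\mathrm{exc}_N(A,\tau)$.

**Definition 2** (Sufficiency). An *assumption* is a set $R$ of tasks. It *suffices for $H$* if for all $\epsilon,\delta>0$ there are a learner and an $N$ such that, on every task in $R$, the excess error is at most $\epsilon$ with probability at least $1-\delta$.

For a parameter $p(\tau)$, we say that *$R$ with small $p$ suffices* if for all $\epsilon,\delta>0$ there is $p_0>0$ such that this guarantee is attainable on $\{\tau\in R:p(\tau)<p_0\}$.

This is Definition 3 of Ben-David et al. (2010), extended to several sources. The learner may depend on $R$ and $H$. The guarantee implies $\mathrm{exc}_N\le\epsilon+\delta$, so lower bounds on the expected excess error rule out sufficiency. For $k=1$, the parameters in (i) and (ii) are
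$$d_{H\Delta H}=2\sup_{h,h'\in H}|Q_X(h\ne h')-P_X(h\ne h')|,\qquad \lambda_H=\inf_{h\in H}\big[\mathrm{Err}^Q(h)+\mathrm{Err}^P(h)\big].$$

We use two classical facts.

*Purification* (Dvoretzky et al., 1951). Given finitely many finite atomless measures and soft events $g_1,\dots,g_J$ summing to 1, there is a partition $B_1,\dots,B_J$ with $\mu(B_b)=\mu(g_b)$ for every $b$ and each given measure $\mu$.

*Uniform convergence* (Talagrand, 1994). For a class of sets of VC dimension $V$, a sample of size $O((V+1+\log(1/\delta))/\nu^2)$ estimates all their probabilities within $\nu$, with probability at least $1-\delta$. Boolean combinations of $j$ members of the class have VC dimension $O_j(V+1)$.

## 3 Coordinate-Free Assumptions and Methods

**Changes of Coordinates.** For a $C^\infty$ diffeomorphism $T$ of $X$, let $T\tau$ be the task obtained by applying $(x,y)\mapsto(T(x),y)$ to all $k+1$ distributions.

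**Definition 3** (Coordinate-Free Assumption). An assumption $R$ is *coordinate-free* if $T\tau\in R$ for all $\tau\in R$ and all $T$. The *orbit* $O(\tau)$ is the set of all tasks $T\tau$.

The orbit is the strongest coordinate-free assumption that is true of $\tau$. Besides the examples in the abstract, the definition covers bounds on $f$-divergences, smoothness of the labeling function, and connectedness of the class supports. It is closed under conjunction. It does not cover assumptions that refer to $H$ or to a fixed metric, such as a given Lipschitz constant.

**Observables and Signal.** Let $r=2k+1$, and give $\mathbb R^r$ the $\ell_1$ norm. Define
$$v_\tau(f)=\big(Q^1_0(f),Q^1_1(f),\dots,Q^k_0(f),Q^k_1(f),P_X(f)\big),\qquad s_\tau(f)=P_1(f)-P_0(f).$$
The learner can estimate $v(f)$ by its empirical version $\hat v(f)$. What it needs is the *signal* $s$, because $\mathrm{Err}^P(h)=P_1(1)-s(h)$. For a signed measure $\mu$, put $\|\mu\|=\sup_{|\phi|\le1}\mu(\phi)$.

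**Definition 4** (Linear and Trivial Tasks). With $f$ ranging over soft events, let
$$\Delta(\tau)=\min_{\theta\in\mathbb R^r}\|s-\theta\cdot v\|,\qquad \beta(\tau)=\min\Big\{\sup_f s(f),\ \sup_f\,(-s(f))\Big\}.$$
The task is *linear* if $\Delta=0$, and *trivial* if $\beta=0$.

Both quantities are constant on orbits. The number $\beta\le1/2$ is the error of the better constant classifier minus the Bayes error. For $k=1$, linearity reads
$$(1-\theta_3)P_1-(1+\theta_3)P_0=\theta_1Q_0+\theta_2Q_1. \tag{1}$$
The coefficients on the left cannot both vanish. So the four class-conditional distributions, when defined, are affinely dependent.

The set $\{(s(\phi),v(\phi)):|\phi|\le1\}$ is convex, and it is compact by weak* compactness. The Hahn–Banach and minimax theorems give, for every $\eta>0$,
$$\Delta=\max_{|\phi|\le1,\ v(\phi)=0}s(\phi),\qquad \min_{\|\theta\|_\infty\le1/\eta}\|s-\theta\cdot v\|=\max_{|\phi|\le1}\Big[s(\phi)-\frac{\|v(\phi)\|}{\eta}\Big]. \tag{2}$$

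**Checkable Side Conditions.** An assumption is often used together with a condition such as "some hypothesis is correlated with the source label".

**Definition 5** (Check). The *table* of a partition $\Pi=(B_b)_{b\in\{0,1\}^j}$ is $v(\Pi)=(v(B_b))_b$, again with the $\ell_1$ norm. A *check of order $j$* is a continuous real function $c$ on $[0,1]^{r2^j}$. Let $c_H(\tau)$ be the supremum of $c(v(\Pi))$ over partitions generated by $j$ members of $H$.

We say that $R$ *suffices for $H$ given $c$* if $\{\tau\in R:c_H(\tau)>\gamma\}$ suffices for $H$ for every $\gamma>0$.

The *empty check*, with $j=0$ and $c\equiv1$, gives back Definition 2.

**Definition 6** (Conflict). A *$(\gamma,\sigma,\eta)$-conflict* in $R$ consists of tasks $\tau,\tau'\in R$, possibly equal, partitions $\Pi,\Pi'$ and soft events $f,f'$ such that

1. $c(v_\tau(\Pi))>\gamma$ and $c(v_{\tau'}(\Pi'))>\gamma$;
2. $\|v_\tau(\Pi)-v_{\tau'}(\Pi')\|\le\eta$ and $\|v_\tau(f)-v_{\tau'}(f')\|\le\eta$;
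3. $s_\tau(f)\ge\sigma$ and $s_{\tau'}(f')\le-\sigma$.

We call $R$ *conflict-free for $c$* if for all $\gamma,\sigma>0$ there is $\eta>0$ with no such conflict.

For the empty check, the table records only the source class priors. A conflict is then a pair of events with nearly the same observable probabilities and opposite target majorities, in tasks with nearly the same priors.

### 3.1 The Class Re-weighting Method

*Class re-weighting with weights $\theta\in\mathbb R^r$* outputs a maximizer $\hat h$ of $\theta\cdot\hat v(h)$ over $H$. This is weighted empirical risk minimization. Examples with the same source and label share one signed weight, and the target points share one pseudo-label and one weight. By contrast, the method of Mansour et al. (2009b) gives each example its own weight.

If $\|\hat v(h)-v(h)\|\le\nu$ for all $h\in H$, then for all $h\in H$,
$$s(h)-s(\hat h)=(s-\theta\cdot v)(h-\hat h)+\theta\cdot v(h-\hat h)\le\|s-\theta\cdot v\|+2\|\theta\|_\infty\nu. \tag{3}$$

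## 4 Demonstrating Linear and Nonlinear Tasks

In this section $k=1$.

**Example 7** (Covariate Shift Is Rarely Linear). Let $\ell(x)=\Pr[y=1\mid x]$ in both domains, and let $w=dP_X/dQ_X$. Equation (1) becomes
$$w\,(2\ell-1-\theta_3)=\theta_1(1-\ell)+\theta_2\ell.$$
Outside one level set of $\ell$, the density ratio must therefore be a quotient of two affine functions of $\ell$. For deterministic labels, the task is linear exactly when $w$ is almost everywhere constant on one of the two classes.

For a concrete case, take $Q_X=\mathcal N(0,I)$, $P_X=\mathcal N(u,I)$ and $\ell(x)=1/(1+e^{-\langle a,x\rangle})$ with $a\neq0$. Up to constants and a common positive factor, the four class measures have densities
$$1,\qquad e^{\langle a,x\rangle},\qquad e^{\langle u,x\rangle},\qquad e^{\langle a+u,x\rangle}.$$
These are linearly independent unless $u\in\{0,a,-a\}$. For all other $u$ we get $\beta\Delta>0$. By Theorem 1, no coordinate-free assumption that admits this task suffices for halfspaces.

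**Example 8** (A Linear Assumption That Needs Target Data). Assume that $P_1=Q_1$, with $P_0$ otherwise arbitrary. Then $s=2Q_1-P_X$, so this assumption suffices for every VC class by (3).

The target sample is indispensable. Take three cubes shattered by $H$. Let $Q$ put positive mass $1/4$ uniformly on each of the first two, and negative mass $1/2$ on the third. Let the target's negative mass be uniform on either the first or the second cube. The signal of the first cube is then $-1/4$ or $1/4$. A learner that ignores the target sample has expected excess error at least $1/8$ in one of the two cases.

**Example 9** (Label Shift Needs a Check). Assume that $P_y=w_yQ_y$ for unknown numbers $w_0,w_1$. Every such task is linear. Still, $f=f'=1$ gives conflicts for the empty check: if $Q_0=Q_1$, the data say nothing about the target prior.

Now let $c$ be the absolute determinant of the matrix $(Q_y(B_b))_{b,y}$. It equals the absolute source covariance between the label and the indicator of $B_1$. When $c>\gamma$, the equations
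$$P_X(B_b)=w_0Q_0(B_b)+w_1Q_1(B_b),\qquad b=0,1,$$
determine $(w_0,w_1)$ as a bounded Lipschitz function of the table. Since $s=w_1Q_1-w_0Q_0$, label shift is conflict-free for $c$. This is the mechanism of Lipton et al. (2018).

**Example 10** (The Line Is Exceptional). On $\mathbb R$, the assumption that $P$ is the image of $Q$ under an increasing diffeomorphism is coordinate-free. It suffices for thresholds: learn the best quantile on the source and use the same quantile on the target. Yet every nontrivial task with disjoint source and target supports is nonlinear. So $d\ge2$ is needed below.

## 5 Impossibility Results

Let $g_1,\dots,g_J$ be soft events summing to 1, and let $U_1,\dots,U_J$ be disjoint closed cubes. The corresponding *blur* $\bar\tau$ of $\tau$ transforms each example $(x,y)$, from any of the $k+1$ distributions, as follows. Draw $b$ with probability $g_b(x)$, and replace $x$ by a uniform point of $U_b$. Thus
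$$v_{\bar\tau}(U_b)=v_\tau(g_b),\qquad s_{\bar\tau}(U_b)=s_\tau(g_b).$$

A blur discards information and usually violates the assumption that $\tau$ satisfies. The first lemma shows that a learner must cope with it anyway.

**Lemma 1** (Scrambling). *Let $\bar\tau$ be a blur of $\tau$. Fix a VC class $H$, a VC class $\mathcal A$ of sets, a learner $A$, a sample size $N$ and $\xi>0$. There is a diffeomorphism $T$ such that*

1. *corresponding class measures of $T\tau$ and $\bar\tau$ differ by at most $\xi$ on every set in $\mathcal A$;*
2. *$\mathrm{exc}_N(A,T\tau)\ge\mathrm{exc}_N(A,\bar\tau)-\xi$.*

*Proof.* By purification we may assume that the $g_b$ are the indicators of a partition $(B_b)$. Let $b(x)$ be the index of the cell containing $x$. Let $\mu$ be the sum of the $k+1$ marginals, and fix $\rho>0$.

*Step 1: covering by cubes.* Choose compact sets $K_b\subseteq B_b$ whose union misses $\mu$-mass less than $\rho/2$. Take a grid whose hyperplanes are $\mu$-null. Since $\mu$ is atomless and the $K_b$ are disjoint and compact, a fine enough grid has the following property: every cell meeting some $K_b$ meets no other, and has mass at most $\rho$.

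Shrink these cells slightly. We obtain finitely many disjoint closed cubes $C_l$, with centers $c_l$ and colors $b_l$, such that $\mu(C_l)\le\rho$ and the set
$$G=\bigcup_l(C_l\cap B_{b_l})$$
misses $\mu$-mass at most $\rho$.

*Step 2: moving the cubes.* Suppose that $\kappa>0$ and that the cubes $C_l'=z_l+\kappa(C_l-c_l)$ are disjoint. Then some diffeomorphism $T$ satisfies
$$T(x)=z_l+\kappa(x-c_l)\qquad\text{for all }l\text{ and }x\in C_l. \tag{4}$$
This is a standard fact, and we recall the construction. The vector field $c_l-x$, cut off outside a small neighborhood of $C_l$, has a flow that shrinks $C_l$ homothetically and fixes the other cubes. Shrink all the cubes until they are tiny. Translate them one at a time along polygonal paths that avoid the others, using cut-off constant fields. Temporary positions can be used if a destination is occupied. Such paths exist because the complement of a finite set in $\mathbb R^d$ is connected. Finally, expand each cube to $C_l'$ by reversing a shrinking flow.

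Nearby values of $z=(z_l)$ require only further small translations. So $T$ can be chosen measurably in $z$.

*Step 3: random destinations.* Draw the $z_l$ independently, with $z_l$ uniform in $U_{b_l}$. Fix $\kappa$ so small that:

- the cubes $C_l'$ are disjoint with probability at least $1-\rho$;
- translating any $U_b$ by any vector $\kappa(x-c_l)$, $x\in C_l$, changes its uniform distribution by at most $\rho$ in total variation.

Let $T$ satisfy (4) when the $C_l'$ are disjoint, and let it be the identity otherwise.

Draw $L$ labeled examples from each distribution of $\tau$, so $n=(k+1)L$ in all. Except with probability $(n+n^2)\rho$, they lie in $G$ and in distinct cubes. Given such a draw, the points $z_l+\kappa(x-c_l)$ are independent, and each is uniform on a small translate of $U_{b(x)}$. Except with probability $\rho$, they are the images under $T$.

Hence the law of the transformed examples, averaged over $T$, is within $(n+1)^2\rho$ in total variation of the law of the same number of examples from $\bar\tau$.

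*Step 4: fixing $T$.* We may assume $\xi\le1$. Add the members of $H$ and their complements to $\mathcal A$, and put $\zeta=\xi/8$. Take $L>N$ so large that, for every task, the empirical class measures are $\zeta$-accurate on $\mathcal A$ with probability at least $1-\zeta$. Then take $\rho$ with $(n+1)^2\rho\le\zeta$.

With probability at least $1-3\zeta$, the empirical class measures of the transformed examples are $\zeta$-close on $\mathcal A$ both to those of $T\tau$ and to those of $\bar\tau$. So with probability at least $1-3\zeta$, the map $T$ is *good*, meaning that it satisfies the first claim with $2\zeta$ in place of $\xi$. For good $T$, the best target errors in $H$ under $T\tau$ and $\bar\tau$ differ by at most $4\zeta$.

The expected error of $A$ is the probability of a mistake on one further target example. Its average over $T$ is therefore at least its value on $\bar\tau$ minus $\zeta$. Discarding the maps that are not good loses at most $3\zeta$. So for some good $T$, the expected error is at least its value on $\bar\tau$ minus $4\zeta$. This $T$ satisfies both claims. ∎

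The next lemma is the two-task argument of Ben-David et al. (2010), applied to blurs.

**Lemma 2** (Two Blurs). *Let $\bar\tau,\bar\tau'$ be blurs of $\tau,\tau'$ by $(g_b),(g'_b)$, on the same cubes, and let $H$ shatter these cubes. Let $\sigma\ge0$, and suppose that*
$$\sum_b\|v_\tau(g_b)-v_{\tau'}(g_b')\|\le\eta,\qquad s_\tau(g_1)\ge\sigma,\qquad s_{\tau'}(g'_1)\le-\sigma.$$
*Then every learner has $\mathrm{exc}_N(A,\bar\tau)+\mathrm{exc}_N(A,\bar\tau')\ge\sigma(1-N\eta/2)$.*

*Proof.* The class $H$ contains a Bayes classifier for each blur. Suppose a classifier gives label 1 to a fraction $p$ of $U_1$. Its excess error is at least $\sigma(1-p)$ on $\bar\tau$ and at least $\sigma p$ on $\bar\tau'$. The laws of the learner's input under the two blurs are within $N\eta/2$ in total variation. So the two expectations of $p$ differ by at most $N\eta/2$. ∎

**Lemma 3** (Opposite Events). *Let $0\le\alpha\le\beta(\tau)$, $|\phi|\le1$ and $s(\phi)\ge0$. There are soft events $f,f'$ with*
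$$\|v(f)-v(f')\|\le\|v(\phi)\|,\qquad s(f)=-s(f')\ge\alpha\,s(\phi)/2.$$

*Proof.* On soft events, $s$ takes every value in $[-\beta,\beta]$. Choose $f_0$ with $s(f_0)=-\alpha s(1)$, and put
$$f=\frac{f_0+\alpha(1+\phi)}{1+2\alpha},\qquad f'=\frac{f_0+\alpha(1-\phi)}{1+2\alpha}. \tag{5}$$
Then $f-f'=2\alpha\phi/(1+2\alpha)$ and $s(f)=-s(f')=\alpha s(\phi)/(1+2\alpha)$. Finally, $\alpha\le1/2$. ∎

**Theorem 1** (Necessity of Linearity). *Let $\tau$ be a task, and let $H$ be a VC class that shatters two cubes.*

1. *For every learner $A$ and every $N$,*
$$\sup_{\tau'\in O(\tau)}\mathrm{exc}_N(A,\tau')\ge\beta(\tau)\Delta(\tau)/4.$$
2. *For all $\epsilon,\delta>0$, some learner with some finite sample size has excess error at most $\min\{\beta(\tau),\Delta(\tau)\}+\epsilon$, with probability at least $1-\delta$, on every task in $O(\tau)$.*

*In particular, $\tau$ belongs to a coordinate-free assumption that suffices for $H$ if and only if $\tau$ is linear or trivial.*

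*Proof.* By (2), there is $\phi$ with $|\phi|\le1$, $v(\phi)=0$ and $s(\phi)=\Delta$. Lemma 3 with $\alpha=\beta$ gives $f,f'$ with
$$v(f)=v(f'),\qquad s(f)=-s(f')\ge\beta\Delta/2.$$
Blur $\tau$ by $(f,1-f)$ and by $(f',1-f')$. By Lemma 2 with $\eta=0$, one of these blurs has expected excess error at least $\beta\Delta/4$. Lemma 1 transfers this bound to the orbit, with an arbitrarily small loss.

For the second claim, the better constant classifier and the minimizing $\theta$ in Definition 4 are the same throughout the orbit. The constant has excess error at most $\beta$. Class re-weighting with $\theta$ attains $\Delta+\epsilon$, by (3) and uniform convergence. ∎

For tasks with $\beta$ bounded below, the unavoidable excess error is therefore $\Delta$, up to a constant factor.

We next combine coordinate-free knowledge with (i) or (ii). Let $k=1$. Call a soft event *balanced* if $Q_X(f)=P_X(f)$, and define $\beta_0$ like $\beta$, but using balanced events only.

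Assumption (ii) is relevant only if some classifier has zero error on both $Q$ and $P$. Otherwise $\lambda_H$ is bounded away from zero on the entire orbit.

**Theorem 2** (Replacing the Classical Assumptions). *Let $k=1$, and let $H$ be a VC class that contains the constants.*

1. *Suppose that $H$ shatters two cubes. Then $O(\tau)$ with small $d_{H\Delta H}$ suffices if and only if $\tau$ is linear or $\beta_0(\tau)=0$.*
2. *Suppose that $H$ shatters four cubes, and that some classifier $\ell$ has zero error on both $Q$ and $P$. Then $O(\tau)$ with small $\lambda_H$ suffices if and only if $P_0\ll Q_X$ or $P_1\ll Q_X$.*

*Proof.* (1) Suppose that $\beta_0\Delta>0$. Repeat the proof of Theorem 1 with $\alpha=\beta_0$ and a balanced $f_0$. Since $v(\phi)=0$, the events in (5) are balanced. So in both blurs the source and target marginals coincide. Lemma 1 with $\mathcal A=H\Delta H$ gives tasks in the orbit with arbitrarily small $d_{H\Delta H}$ and expected excess error at least $\beta_0\Delta/5$.

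Conversely, linear tasks are covered by Theorem 1. If $\beta_0=0$, suppose first that $s\le0$ on balanced events. By compactness, for each $\epsilon$ there is $p_0>0$ such that
$$|Q_X(f)-P_X(f)|<p_0\implies s(f)\le\epsilon.$$
This implication holds throughout the orbit. Since $H$ contains the constant 0, we have $H\subseteq H\Delta H$. So $d_{H\Delta H}<p_0$ implies that the constant 0 has excess error at most $\epsilon$. If instead $s\ge0$ on balanced events, the same argument applied to the events $1-h$ shows that the constant 1 works.

(2) Suppose that neither class measure is absolutely continuous with respect to $Q_X$. Then each $\ell^{-1}(y)$ contains a $Q_X$-null set of positive target mass. Scaling their indicators gives soft events $g_1\le\ell$ and $g_2\le1-\ell$ with
$$v(g_1)=v(g_2)=(0,0,\sigma),\qquad s(g_1)=\sigma=-s(g_2),\qquad \sigma>0.$$
Blur $\tau$ by $(g_1,\,g_2,\,\ell-g_1,\,1-\ell-g_2)$, and also with $g_1$ and $g_2$ exchanged. Both blurs have $\lambda_H=0$. Lemmas 2 and 1 give tasks in the orbit with arbitrarily small $\lambda_H$ and expected excess error at least $\sigma/3$.

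Conversely, suppose that $P_1\ll Q_X$; the other case is symmetric. Since $\ell$ labels both domains, $P_1\ll Q_1$. Given $\epsilon$, choose $0<\kappa\le\epsilon$ such that $Q_1(E)\le3\kappa$ implies $P_1(E)\le\epsilon$. This implication also holds throughout the orbit.

We use the positive-and-unlabeled rule of Liu et al. (2002): minimize $\hat P_X(h)$ over $h\in H$ subject to $\hat Q_1(1-h)\le2\kappa$. Suppose that $h^*$ witnesses $\lambda_H<\kappa$ and that all estimates are $\kappa$-accurate. Then $h^*$ is feasible, and the output $\hat h$ satisfies
$$P_1(1-\hat h)\le\epsilon,\qquad P_X(\hat h)\le P_X(h^*)+2\kappa\le P_1(1)+3\kappa.$$
Therefore $\mathrm{Err}^P(\hat h)=P_X(\hat h)-P_1(1)+2P_1(1-\hat h)\le5\epsilon$. ∎

Every coordinate-free assumption is a union of orbits. The "only if" parts thus apply to each task of any such assumption that can replace (ii) or (i), the second subject to the existence of $\ell$.

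The maps in Lemma 1 distort space more and more as $N$ grows. In high dimension, polynomial distortion already gives an exponential lower bound. We show this on flat tori, where $\mathbb T=\mathbb R/\mathbb Z$ and our definitions apply unchanged.

**Theorem 3** (Polynomial Distortion). *Let $\tau$ be a task on $\mathbb T^p$ that is neither linear nor trivial. For $D\ge1$, obtain $\tau_D$ by appending independent uniform features $t\in\mathbb T$ and $u\in\mathbb T^D$. Let $H$ consist of the four classifiers that depend only on whether $t\in[0,1/2)$.*

*There are $C,\epsilon>0$, depending only on $\tau$, with the following property. If $N+1\le2^{D/2}/(C\sqrt D)$, then every learner has $\mathrm{exc}_N(A,T\tau_D)\ge\epsilon$ for some diffeomorphism $T$ such that $T$ and $T^{-1}$ are $CD^3$-Lipschitz.*

*Proof.* Measures on $\mathbb T^p$ are determined by their integrals of smooth functions. Since $s$ is not in the span of the coordinates of $v$, some smooth $\phi$ has $v(\phi)=0$ and $s(\phi)>0$. Since $\beta>0$, some smooth $f_0$ with values in $(0,1)$ has $s(f_0)=0$. For small $\alpha>0$, the functions $f_\pm=f_0\pm\alpha\phi$ are soft events with
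$$v(f_+)=v(f_-),\qquad s(f_\pm)=\pm\sigma,\qquad\sigma>0.$$

*Writing the event into $t$.* Take smooth positive densities $a_1,a_2$ on $\mathbb T$, within $\sigma/16$ in total variation of the uniform densities on the two half-circles. Let $G^\pm_x$ be the distribution function of $f_\pm(x)a_1+(1-f_\pm(x))a_2$. It is a diffeomorphism of the circle. The map
$$S_\pm(x,t,u)=(x,(G^\pm_x)^{-1}(t),u)$$
is a diffeomorphism whose bi-Lipschitz constant does not depend on $D$.

Let $\tilde\tau_\pm$ be $S_\pm\tau_D$ with $x$ then replaced by an independent uniform point. The two tasks $\tilde\tau_\pm$ have identical observable distributions. If $a_1,a_2$ were exactly uniform on the half-circles, the two excess errors of any classifier would sum to at least $\sigma$, as in Lemma 2. The approximation changes each excess error by at most $\sigma/8$. So the sum is at least $3\sigma/4$.

*Hiding $x$.* We use shifted grids, as in Chan (1998). For $l=0,\dots,D$, grid $l$ cuts each circle of $\mathbb T^D$ at $l/(2D+2)$ and at the antipodal point. It has $2^D$ cells. Each coordinate of $u$ is at distance less than $1/(4D+4)$ from at most one cut point. Hence every $u$ has a grid in which all its coordinates are at least that far from the cuts.

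For each cell $E$ of each grid, take a smooth product bump $\psi_E$ supported inside $E$. Let it equal 1 wherever all coordinates are at least $1/(4D+4)$ from the cuts of that grid. Its gradient can be taken of norm $O(D^{3/2})$. With independent uniform $z_E\in[0,1]^p$, put
$$F(u)=\sum_E z_E\psi_E(u),\qquad M(x,t,u)=(x+F(u),t,u).$$
At any point, at most one bump per grid is nonzero. So $M$ and $M^{-1}$ are $O(\sqrt p\,D^{5/2})$-Lipschitz.

Consider the $n=(k+1)N+1$ training and test examples. Except with probability $(D+1)n^22^{-D}$, no two of them share a cell in any grid. In that case, each example has a vector $z_E$ that enters its $F(u)$ with coefficient 1 and affects no other example. The values $F(u)$ modulo 1 are then independent and uniform.

Thus, for $T=M\circ S_\pm$, the law of the examples from $T\tau_D$, averaged over $M$, is within $(D+1)n^22^{-D}$ of their law under $\tilde\tau_\pm$. Members of $H$ depend only on $t$, so their errors are the same in both tasks. For some sign and some $M$, the expected excess error is therefore at least
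$$3\sigma/8-(D+1)n^22^{-D}.$$
This is at least $\epsilon=\sigma/4$ when $C$ is large enough. ∎

For a linear task, (3) gives sample size $O(1/\epsilon^2)$ in the same setting, whatever $D$ and $T$ are.

## 6 The Assumptions That Suffice

Example 9 shows that linearity of every task is not enough. The data must also reveal which linear relation holds. The following theorem gives the exact condition.

**Theorem 4** (Characterization and Universality of Class Re-weighting). *Let $R$ be coordinate-free, and let $c$ be a check of order $j$. The following are equivalent.*

1. *$R$ suffices given $c$ for some VC class that shatters $2^j+2$ cubes.*
2. *$R$ is conflict-free for $c$.*
3. *For all $\gamma,\epsilon>0$ there is $C=C(R,c,\gamma,\epsilon)$ with the following property. For every VC class $H$ and every $\delta\in(0,1)$, some learner uses*
$$N\le C\big(\mathrm{VC}(H)+1+\log(1/\delta)\big)$$
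*and has excess error at most $\epsilon$, with probability at least $1-\delta$, on every $\tau\in R$ with $c_H(\tau)>\gamma$. It always outputs a constant or the result of class re-weighting with data-dependent weights.*

*Under these conditions, every $\tau\in R$ that has a partition with $c(v(\Pi))>0$ is linear or trivial.*

With the empty check, halfspaces qualify in the first condition for every $d\ge2$.

*Proof.* The implication from 3 to 1 is immediate. The last sentence follows from condition 2. Indeed, if $\beta\Delta>0$, then (2) and Lemma 3 give a conflict of $\tau$ with itself, with $\eta=0$.

**1 implies 2.** Suppose that, for some $\gamma,\sigma>0$, there are $(\gamma,\sigma,\eta)$-conflicts for every $\eta>0$. Let $H$ shatter $2^j+2$ cubes. By uniform continuity, choose $\alpha\in(0,1)$ such that moving a table by at most $3(k+1)\alpha$ changes $c$ by less than $\gamma/2$.

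Given $A$ and $N$, take a conflict with $\eta=1/(3N)$. Blur $\tau$ by the soft events
$$\alpha f,\qquad\alpha(1-f),\qquad(1-\alpha)B_b\quad(b\in\{0,1\}^j),$$
and blur $\tau'$ in the same way. Since $\|v_\tau(1)-v_{\tau'}(1)\|\le\eta$, the observables of the two blurs differ by at most $3\eta$ in total. By Lemma 2, one blur, say that of $\tau$, has expected excess error at least $\alpha\sigma/4$.

Choose $j$ members of $H$ whose partition places the cube of $B_b$ in cell $b$, for every $b$. The table of this partition under the blur is within $2(k+1)\alpha$ of $v_\tau(\Pi)$. Apply Lemma 1 with $\mathcal A$ consisting of the cells of this partition, and with small $\xi$. It gives a task in $R$ with $c_H>\gamma/2$ and expected excess error at least $\alpha\sigma/5$. This bound does not depend on $A$ or $N$, so condition 1 fails.

**2 implies 3.** Let $\epsilon\in(0,1)$. We obtain excess error at most $2\epsilon$, which is enough. Put
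$$a=\epsilon^2/8,\qquad\sigma=\epsilon a^3/64,\qquad\zeta=3\sigma/a.$$
Choose $\eta>0$ with no $(\gamma/2,\sigma,\eta)$-conflict. Choose $0<\nu\le\eta\sigma$ such that moving a table by at most $\nu$ changes $c$ by less than $\gamma/4$.

Let $\mathcal G$ be the convex hull of the constants 0 and 1, the members of $H$, and their complements. With a sample of the stated size, with probability at least $1-\delta$, the estimate $\hat v$ is $\nu$-accurate on $\mathcal G$ and on the tables of all partitions generated by $j$ members of $H$. Assume this event from now on. Write $s,v$ for the signal and observables of the true task.

*What the assumption certifies.* The learner picks a partition $\Pi$, generated by $j$ members of $H$, with $c(\hat v(\Pi))>3\gamma/4$. One exists, and it satisfies $c(v(\Pi))>\gamma/2$.

Let $K^\pm$ be the set of $u\in\mathbb R^r$ for which there are $\tau'\in R$, a partition $\Pi'$ and a soft event $f'$ with
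$$c(v_{\tau'}(\Pi'))>\gamma/2,\quad\|v_{\tau'}(\Pi')-\hat v(\Pi)\|\le\eta/2,\quad\|v_{\tau'}(f')-u\|\le\eta/2,\quad\pm s_{\tau'}(f')\ge\sigma.$$
These sets are determined by $R$ and the data. For $f\in\mathcal G$ and either sign,
$$\pm s(f)\ge\sigma\implies\hat v(f)\in K^\pm\implies\pm s(f)>-\sigma. \tag{6}$$
The first implication takes $\tau'$ to be the true task. The second holds because there is no conflict.

*The learner.* Call $\theta$ *admissible* if $t(f)=\theta\cdot\hat v(f)$ satisfies, on $\mathcal G$,
$$|t|\le2,\qquad\max t\ge a,\qquad\min t\le-a,\qquad\pm t(f)\ge\zeta\implies\hat v(f)\in K^\pm.$$
The learner applies the first of the following rules that is available.

- **Rule A.** If $\hat v(\epsilon+(1-\epsilon)f)\in K^+$ for all $f\in\mathcal G$, output the constant 1.
- **Rule B.** If an admissible $\theta$ exists, run class re-weighting with it.
- **Rule C.** Output the constant 0.

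These decisions depend only on the labels and on the trace of $H$ on the sample.

*Correctness of Rule A.* For $h\in H$, take $f=1-h$. Then (6) gives $s(1-h)+\epsilon s(h)>-\sigma$. Hence $s(h)-s(1)\le\epsilon+\sigma\le2\epsilon$.

*Correctness of Rule B.* Let $\hat h$ be the output and let $h\in H$. Put $e=(1+h-\hat h)/2$ and $e'=1-e$. Both lie in $\mathcal G$. We have $e-e'=h-\hat h$, so $t(e)\le t(e')$.

Choose $g_0,g_1\in\mathcal G$ with $t(g_0)\le-a$ and $t(g_1)\ge a$. Put $g_m=(1-m)g_0+mg_1$ and $\alpha=a/8$. The affine function
$$L(m)=t\big(\alpha e+(1-\alpha)g_m\big),\qquad m\in[0,1],$$
has slope at least $a$. It satisfies $L(0)\le-5a/8$ and $L(1)\ge5a/8$. Since $\zeta\le a/2$, there are $m<m'$ with
$$L(m)=-\zeta,\qquad L(m')=\zeta,\qquad m'-m\le2\zeta/a.$$
Also $t(\alpha e'+(1-\alpha)g_{m'})\ge L(m')=\zeta$. Admissibility and (6) now give
$$s\big(\alpha e+(1-\alpha)g_m\big)<\sigma,\qquad s\big(\alpha e'+(1-\alpha)g_{m'}\big)>-\sigma.$$
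Subtracting, and using $|s(g_1-g_0)|\le1$, we obtain
$$\alpha\big(s(h)-s(\hat h)\big)\le2\sigma+2\zeta/a\le8\sigma/a^2.$$
Thus $s(h)-s(\hat h)\le64\sigma/a^3=\epsilon$.

*Correctness of Rule C.* Let $p=\sup_{\mathcal G}s$ and $q=-\inf_{\mathcal G}s$. Since $\mathcal G$ is closed under $f\mapsto1-f$, we have $s(1)=p-q$. If $p\le\epsilon$, the constant 0 has excess error at most $\epsilon$. It remains to show that Rule C is not reached when $p>\epsilon$.

If $q\le2a$, then every $f\in\mathcal G$ satisfies
$$s(\epsilon+(1-\epsilon)f)\ge\epsilon(p-q)-(1-\epsilon)q=\epsilon p-q\ge\tfrac34\epsilon^2\ge\sigma.$$
By (6), Rule A applies.

If $q>2a$, then $\beta\ge\min(p,q)>2a$. Let $\Delta_\eta$ be the common value in the second identity of (2). We claim that $\Delta_\eta\le\sigma/a$. Otherwise, a maximizing $\phi$ has $s(\phi)>\sigma/a$, and also $\|v(\phi)\|\le\eta$ because $s(\phi)\le1$. Lemma 3 with $\alpha=2a$ then gives a $(\gamma/2,\sigma,\eta)$-conflict of the true task with itself, which is impossible.

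So some $\theta$ with $\|\theta\|_\infty\le1/\eta$ has $\|s-\theta\cdot v\|\le\sigma/a$. For this $\theta$,
$$|t-s|\le\sigma/a+\nu/\eta\le2\sigma/a\le a\qquad\text{on }\mathcal G.$$
This gives $|t|\le2$, $\max t\ge a$ and $\min t\le-a$. Moreover, $\pm t(f)\ge\zeta$ implies $\pm s(f)\ge\sigma$, and hence $\hat v(f)\in K^\pm$ by (6). So $\theta$ is admissible, and Rule A or Rule B applies. ∎

## 7 Conclusion

For binary labels and atomless marginals in dimension at least two, we have characterized the coordinate-free assumptions that give uniform guarantees for DA. Apart from tasks solved by a constant, the target signal must be a linear combination of the observable measures. The data must also determine its sign on every event in a stable way.

This places the weakness of covariate shift in a general pattern. Any coordinate-free assumption that admits a single nontrivial nonlinear task fails in the same way, even if it makes the target identifiable. It also clarifies the role of re-weighting. Under a sufficient coordinate-free assumption, $2k+1$ signed weights, with the constants as a fallback, are always enough, and individual weights are never needed.

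Our lower bounds concern sample sizes that are uniform over tasks. They do not exclude consistency on each fixed task. The learner of Theorem 4 need not be computationally efficient, and its dependence on $\epsilon$ is governed by the assumption. Natural next questions are to extend the characterization to more than two labels, and to assumptions invariant only under smaller groups, such as the affine maps.
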